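# A SHORT PROOF OF STABILITY FOR TWO-STAGE STOCHASTIC PROGRAMS WITH QUADRATIC RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage stochastic programs with a compact first-stage set, a fixed recourse matrix, nonempty bounded second-stage feasible sets, and a possibly indefinite quadratic recourse cost. The second-stage data are affine in a random vector with finite third moment. Chen and Han showed that the optimal value and the solution set are quantitatively stable in the third-order Fortet–Mourier metric. We give a short, self-contained proof. A single induction turns the recourse problem into a minimization over a fixed cube, and the remaining estimates are elementary. Separately, we show that their exponential convergence theorem for sample average approximation needs a stronger moment assumption, and we prove it under one.

## 1. Introduction

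The distribution in a stochastic program is usually estimated or discretized, so one needs to know how errors in it affect optimal values and decisions. For linear recourse, Rachev and Römisch [12, 13] answered this question in terms of Fortet–Mourier metrics. Chen and Han [2] extended the answer to the quadratic model

$$
\vartheta(P)=\min_{x\in X}J_P(x),\qquad J_P(x)=\tfrac12x^TGx+c^Tx+\int_\Xi\Phi(x,\xi)\,P(d\xi), \tag{1}
$$

$$
\Phi(x,\xi)=\min_{z\in\mathbb R^m}\Big\{\tfrac12z^TH(\xi)z+u(\xi)^Tz:\ Wz\le h(\xi)-T(\xi)x\Big\}. \tag{2}
$$

Here $X\subset\mathbb R^n$ is a nonempty compact polyhedron, $P$ is a probability measure on a Borel set $\Xi\subset\mathbb R^s$, and $W$ is a fixed $l\times m$ matrix. The data $H,u,h,T$ are affine in $\xi$, and $H(\xi)$ is symmetric but may be indefinite. We denote the solution set of (1) by $S(P)$.

The main result of [2] is its Theorem 6. Under assumptions (A1)–(A4) below, it bounds the changes in $\vartheta$ and $S$ in terms of the Fortet–Mourier metric $\zeta_3$. Its proof uses a boundedness criterion for polyhedra, a norm bound on feasible points, the Lipschitz theorem of Mangasarian and Shiau [9], and results on random lower semicontinuous functions.

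Related work includes the following. Han and Chen [5] treat a random recourse matrix through a restricted Wolfe dual. Claus, Krätschmer and Schultz [3] obtain qualitative stability for positive definite quadratic recourse. Klatte [7, 8] proves Lipschitz continuity on bounded convex sets for value functions of quadratic programs with a fixed quadratic term. Peyrousset and Tran [11] derive stability of optimal values from an assumed bound on the variation of the recourse function.

The difficulty in (2) is that the feasible set moves. The standard remedy is Hoffman's error bound [6] or the Walkup–Wets theorem [16], combined with a bound on the size of the set. We instead make the set stand still. We choose the coordinates of $z$ one after another, each at a prescribed fraction of the interval available to it. The fractions range over a fixed cube, and for fixed fractions $z$ is a Lipschitz function of the right-hand side. This gives the size bound, the Lipschitz estimate and measurability together. The proof uses no error bound, duality, separation theorem or set-valued analysis.

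The ingredients have a history. The induction step is Fourier–Motzkin elimination [14, §12.2]. Lipschitz parametrization of convex-valued maps by a fixed set is a known device [10], [1, Chapter 9], though those constructions start from a map already known to be Lipschitz. The passage from objective functions to solution sets follows [12, 13]. Our contribution is to obtain the parametrization directly by elimination, and thereby to reduce the theorem to elementary estimates.

Section 2 treats the continuity of $\Phi$ and Section 3 proves the stability theorem. These two sections contain the whole proof and rely on no cited result. Section 4, which that proof does not need, concerns sample average approximation (SAA). Section 5 concludes.

## 2. Continuity of the recourse function

The assumptions of [2] are as follows.

- **(A1)** Problem (2) is feasible for all $x\in\mathbb R^n$ and $\xi\in\Xi$.
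- **(A2)** For all $z$ and $\xi$, some $v\ge0$ satisfies $H(\xi)z+W^Tv+u(\xi)=0$.
- **(A3)** The convex hull $D$ of the rows of $W$ has $0$ in its interior.
- **(A4)** $P$ belongs to $\mathcal P_3(\Xi)$, the set of Borel probability measures on $\Xi$ with finite third moment.

**Remark 1.** We never use (A2), and we need (A1) only for $x\in X$. Assumption (A3) enters only through

$$
Wz\le0\ \Longrightarrow\ z=0. \tag{3}
$$

Indeed, $Wz\le0$ gives $d^Tz\le0$ for all $d\in D$, and $D$ contains a positive multiple of $z$.

**Lemma 1.** *Let $W\in\mathbb R^{l\times m}$ satisfy (3). There are maps $g_t:\mathbb R^l\to\mathbb R^m$, $t\in[0,1]^m$, with $g_t(0)=0$ and a common Lipschitz constant, such that*

$$
\{z:Wz\le b\}=\{g_t(b):t\in[0,1]^m\}
$$

*whenever the set on the left is nonempty.*

*Proof.* We use induction on $m$, the case $m=0$ being trivial. Write $z=(y,w)$ with $w\in\mathbb R$, and solve for $w$ every inequality in which it occurs. The system $Wz\le b$ becomes

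$$
\alpha_i(b,y)\le w,\qquad w\le\beta_j(b,y),\qquad \gamma_k(b,y)\le0,
$$

with finitely many linear forms $\alpha_i,\beta_j,\gamma_k$. Both lower and upper bounds on $w$ occur, since otherwise $(0,-1)$ or $(0,1)$ would violate (3). The functions $\alpha=\max_i\alpha_i$ and $\beta=\min_j\beta_j$ are Lipschitz and vanish at the origin.

A vector $y$ extends to a solution $(y,w)$ exactly when $\alpha_i\le\beta_j$ and $\gamma_k\le0$ for all $i,j,k$. The admissible $w$ then fill the interval $[\alpha(b,y),\beta(b,y)]$. These conditions on $y$ form a system $W'y\le Mb$, with $W'$ and $M$ depending only on $W$. The matrix $W'$ satisfies (3), because any solution of $W'y\le0$ extends to a solution of $Wz\le0$.

Let $g'_{t'}$ be the maps for $W'$. For $t=(t',\tau)\in[0,1]^{m-1}\times[0,1]$ define

$$
g_t(b)=\big(y,\ (1-\tau)\,\alpha(b,y)+\tau\,\beta(b,y)\big),\qquad\text{where } y=g'_{t'}(Mb).
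$$

These maps vanish at $0$ and are Lipschitz uniformly in $t$. If $Wz\le b$ is solvable, then $y$ runs through all extendable vectors as $t'$ varies, and the last coordinate runs through all admissible $w$ as $\tau$ varies. ∎

In particular, under (3) the feasible set of (2) is compact, so the minimum is attained whenever that set is nonempty.

**Theorem 1.** *Assume (A3). There is a constant $K>0$ with the following property. If (2) is feasible at $(x,\xi)$ and at $(x',\xi')$, and*

$$
\rho=\max\{1,\|x\|,\|x'\|\},\qquad r=\max\{1,\|\xi\|,\|\xi'\|\},\qquad \Delta=\rho\|\xi-\xi'\|+r\|x-x'\|,
$$

*then*

$$
|\Phi(x,\xi)|\le K\rho^2r^3,\qquad |\Phi(x,\xi)-\Phi(x',\xi')|\le K\rho r^2\Delta. \tag{4}
$$

*Proof.* We write $\lesssim$ for an inequality up to a factor depending only on $W$ and the affine maps $H,u,h,T$. Let $q(\xi,z)$ be the objective of (2). By Lemma 1,

$$
\Phi(x,\xi)=\min_{t\in[0,1]^m}q\big(\xi,\,g_t(h(\xi)-T(\xi)x)\big). \tag{5}
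$$

Fix $t$, and put $z=g_t(h(\xi)-T(\xi)x)$ and $z'=g_t(h(\xi')-T(\xi')x')$. Since the data are affine, Lemma 1 gives

$$
\|z\|,\ \|z'\|\lesssim\rho r,\qquad \|z-z'\|\lesssim\Delta.
$$

Hence $|q(\xi,z)|\lesssim\rho^2r^3$. In the identity

$$
\begin{aligned}
q(\xi,z)-q(\xi',z')={}&\tfrac12z^T\big(H(\xi)-H(\xi')\big)z+\big(u(\xi)-u(\xi')\big)^Tz\\
&+\big(\tfrac12H(\xi')(z+z')+u(\xi')\big)^T(z-z'),
\end{aligned}
$$

the first two terms have absolute value $\lesssim\rho^2r^2\|\xi-\xi'\|\le\rho r^2\Delta$, and the third has absolute value $\lesssim\rho r^2\Delta$. The bounds are uniform in $t$, so they pass to the minima in (5). ∎

Let $\mathcal F_3$ be the class of functions $f:\Xi\to\mathbb R$ such that

$$
|f(\xi)-f(\xi')|\le\max\{1,\|\xi\|,\|\xi'\|\}^2\|\xi-\xi'\|\qquad\text{for all }\xi,\xi'\in\Xi.
$$

For $P,Q\in\mathcal P_3(\Xi)$, the Fortet–Mourier metric of order three is

$$
\zeta_3(P,Q)=\sup_{f\in\mathcal F_3}\Big|\int f\,dP-\int f\,dQ\Big|.
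$$

Put $L=K\max_{x\in X}\max\{1,\|x\|\}^2$ and $m_3(P)=\int\max\{1,\|\xi\|\}^3\,P(d\xi)$.

**Corollary 1.** *Assume (A1) and (A3), and let $P,Q\in\mathcal P_3(\Xi)$. Then $J_P$ is finite and continuous on $X$, and for $x,x'\in X$,*

$$
\Big|\int\big(\Phi(x,\xi)-\Phi(x',\xi)\big)P(d\xi)\Big|\le L\,m_3(P)\|x-x'\|, \tag{6}
$$

$$
|J_P(x)-J_Q(x)|\le L\,\zeta_3(P,Q). \tag{7}
$$

*Proof.* By (4), $\Phi(x,\cdot)$ is continuous with at most cubic growth, hence integrable. Taking $\xi'=\xi$ in (4) and integrating gives (6), and so continuity of $J_P$. Taking $x'=x$ gives $\Phi(x,\cdot)/L\in\mathcal F_3$, and so (7). ∎

**Remark 2.** The proof of [2, Theorem 3] uses a Lipschitz bound on second-stage *minimizers*, which can fail for indefinite $H$. For example, the minimizer of $-z^2/2$ on $[x-1,x+1]$ jumps at $x=0$. Our argument compares points with the same $t$ and needs no such bound.

## 3. Stability

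Let $B(P)$ be a neighborhood of $S(P)$, and let $\mathbb B$ be the closed unit ball. With $\inf\emptyset=+\infty$, the growth function, its inverse and the condition function of [2, 13] are

$$
\psi_P(\tau)=\inf\{J_P(x)-\vartheta(P):\ x\in X\cap B(P),\ d(x,S(P))\ge\tau\},
$$

$$
\psi_P^{-1}(a)=\sup\{\tau\ge0:\psi_P(\tau)\le a\},\qquad \Psi_P(\eta)=\eta+\psi_P^{-1}(2\eta).
$$

We can now prove Theorem 6 of [2].

**Theorem 2.** *Assume (A1), (A3) and (A4), with $X$ nonempty and compact. For every $Q\in\mathcal P_3(\Xi)$, the set $S(Q)$ is nonempty and*

$$
|\vartheta(P)-\vartheta(Q)|\le L\,\zeta_3(P,Q). \tag{8}
$$

*Moreover, there is $\delta>0$ such that every $Q\in\mathcal P_3(\Xi)$ with $\zeta_3(P,Q)<\delta$ satisfies*

$$
S(Q)\subseteq S(P)+\Psi_P\big(L\,\zeta_3(P,Q)\big)\mathbb B. \tag{9}
$$

*Proof.* Put $\eta=L\zeta_3(P,Q)$. By Corollary 1, $J_P$ and $J_Q$ are continuous on the compact set $X$ and differ by at most $\eta$. So $S(P)$ and $S(Q)$ are nonempty and compact, and (8) holds. Every $x\in S(Q)$ satisfies

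$$
J_P(x)\le J_Q(x)+\eta=\vartheta(Q)+\eta\le\vartheta(P)+2\eta. \tag{10}
$$

The continuous function $J_P-\vartheta(P)$ is positive on the compact set $X\setminus\operatorname{int}B(P)$. Choose $\delta>0$ so that it is at least $2L\delta$ there.

Let $\zeta_3(P,Q)<\delta$ and $x\in S(Q)$. Then (10) forces $x\in B(P)$, and therefore $\psi_P(d(x,S(P)))\le2\eta$. Hence

$$
d(x,S(P))\le\psi_P^{-1}(2\eta)\le\Psi_P(\eta),
$$

which is (9). ∎

**Remark 3.** The neighborhood $B(P)$ is arbitrary, and the proof shows that $S(Q)\subseteq B(P)$ for $Q$ close to $P$. So $S$ is Berge upper semicontinuous with respect to $\zeta_3$. Together with (8), this is the qualitative result [2, Theorem 4].

## 4. Exponential convergence of SAA

Let $P_N$ be the empirical measure of $N$ independent samples from $P$. Theorem 7 of [2] asserts that for each $\varepsilon>0$ there are $C,\beta>0$, independent of $N$, with

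$$
\operatorname{Prob}\{|\vartheta(P_N)-\vartheta(P)|\ge\varepsilon\}\le Ce^{-\beta N}. \tag{11}
$$

It assumes (A1)–(A4) and a further condition (A5): for each $x\in X$, the moment generating function of $\Phi(x,\xi)$ is finite near zero. These assumptions do not suffice.

**Example 1.** Take $X=[0,1]$, $G=0$, $c=0$, $\Xi=\mathbb R^3_+$ and

$$
\Phi(x,\xi)=\min\{z_1^2+z_4(z_3-\xi_3):\ z_1+z_2=\xi_1x-\xi_2,\ |z_2|\le z_3\le\xi_1,\ 0\le z_4\le1\}.
$$

The point $(\xi_1x-\xi_2,0,0,0)$ is always feasible, so (A1) holds. Condition (3) holds, which gives (A3) by separation. The rows of $W$ then positively span $\mathbb R^4$, which gives (A2). Let $P$ assign mass $p_k$ proportional to $k^{-11}$ to $\xi^{(k)}=(k^3,k^2,k)$, $k\ge1$. Then (A4) holds.

For $x\in X$ put $a=k^3x-k^2$. The point $(0,a,|a|,0)$ is feasible, so $-k\le\Phi(x,\xi^{(k)})\le0$. The value $-k$ is attained at $x=1/k$ by $z=(0,0,0,1)$. If $|a|\ge k+1$, the objective is at least $z_1^2+z_4(1-|z_1|)\ge0$, so $\Phi(x,\xi^{(k)})=0$. For fixed $x$ this happens for all large $k$. Thus $\Phi(x,\cdot)$ is bounded on the support of $P$, and (A5) holds.

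Now $\vartheta(P)\ge-\sum_kkp_k>-2$. If the first sample equals $\xi^{(3N)}$, then $\vartheta(P_N)\le J_{P_N}(1/(3N))\le-3$. This event has probability $p_{3N}$, of order $N^{-11}$. So (11) fails for $\varepsilon=1$.

The covering argument of [2] (see also [15]) does work under a stronger moment condition.

**Proposition 1.** *Assume (A1), (A3) and $\int e^{\lambda\|\xi\|^3}P(d\xi)<\infty$ for some $\lambda>0$. Then for each $\varepsilon>0$, (11) holds with suitable $C,\beta>0$.*

*Proof.* We use Cramér's bound [4, §2.2]. If $Y_j$ are i.i.d. and $e^{\lambda'|Y_1|}$ is integrable for some $\lambda'>0$, then for each $\epsilon>0$ there is $\beta>0$ such that

$$
\operatorname{Prob}\Big\{\Big|\frac1N\sum_{j\le N}Y_j-EY_1\Big|\ge\epsilon\Big\}\le2e^{-\beta N}\qquad\text{for all }N.
$$

Choose a finite $\nu$-net of $X$, where $L(2m_3(P)+1)\nu=\varepsilon/2$. By (4), Cramér's bound applies to $\Phi(x,\xi)$ at each point of the net, and it also applies to $\max\{1,\|\xi\|\}^3$. So, outside an event of probability at most $Ce^{-\beta N}$, we have $m_3(P_N)\le m_3(P)+1$ and $|J_{P_N}-J_P|<\varepsilon/2$ on the net. Applying (6) to $P$ and $P_N$ then gives $\max_X|J_{P_N}-J_P|<\varepsilon$. ∎

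## 5. Conclusions

When the recourse matrix is fixed and the feasible sets are nonempty and bounded, the quadratic recourse problem can be written as the minimization (5) over a fixed cube. The stability theorem of [2] then follows at full strength by comparing functions on a common domain, first on the cube and then on $X$. The exponential SAA rate does not follow from (A1)–(A5), but it holds once $\|\xi\|^3$ has a finite exponential moment. Lemma 1 uses both boundedness and the constancy of $W$, so unbounded or random recourse would require further arguments.
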